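# ReLU Matrix Decomposition Is Hard Even with Polynomial Slack in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU decomposition of a nonnegative matrix $Y$ is a real matrix $X$ whose entrywise positive part is $Y$. The least rank of such an $X$, the *ReLU rank* of $Y$, is the smallest latent dimension in which a single-layer ReLU decoder reproduces the columns of $Y$. We answer two questions about its complexity.

The first concerns approximation. We prove that there is a constant $c>0$ such that, for every sufficiently large fixed $r$, it is NP-hard to distinguish ReLU rank at most $r$ from ReLU rank greater than $r^{1+c}$. The hard matrices are fully observed and have entries in $\{0,1,2\}$, and no norm bound is imposed on $X$. The main step shows that matrices which multiply like the elements of $\mathbb F_2^k$, up to errors of small rank, are nearly orthogonal in a common basis.

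The second question concerns exact computation. We show that deciding whether the ReLU rank is at most $r$ is complete for the existential theory of the reals for every fixed $r\ge 20$.

## 1 Introduction

Let $\operatorname{ReLU}(x)=\max(0,x)$, applied to matrices entry by entry. Many data sets are sparse and nonnegative, and a simple nonlinear model for such a data matrix $Y$ is

$$Y=\operatorname{ReLU}(WH),\qquad W\in\mathbb R^{n_1\times r},\quad H\in\mathbb R^{r\times n_2}. \tag{1}$$

Here $W$ holds the weights of a single-layer decoder and the columns of $H$ are latent codes. Both are unknown. The ReLU rank $\operatorname{rr}(Y)$ is the least $r$ for which (1) can be solved. Allowing a bias vector changes it by at most one. It can be far below the ordinary rank: for example, identity matrices of every size have ReLU rank at most three.

Two computational questions arise.

1. **Approximating the latent dimension.** If (1) has a solution in dimension $r$, can we efficiently find one in a moderately larger dimension?
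2. **Deciding exact representability.** For a small fixed $r$, can we efficiently decide whether $\operatorname{rr}(Y)\le r$?

For ordinary rank both answers are yes. They are also yes for nonnegative matrix factorization when $r$ is fixed [3].

Mazumdar and Rawat [16] studied (1) with a random bias. They treated it as a completion problem in which the ReLU hides the negative entries, a view that we also use. Saul [20] proposed (1) as a decomposition for sparse data. Later work includes provably convergent local algorithms [8], and large-scale solvers together with rank lower bounds from positive submatrices [21]. Gillis, Saha, Sicilia and Vandaele [9] study the complexity of the analogous decomposition with entrywise powers. To our knowledge, the complexity of (1) itself has remained open, and no inapproximability result was known.

The closest hardness results concern partially observed matrices. Rank-three completion is NP-hard [18] and $\exists\mathbb R$-complete [23]. Hardt, Meka, Raghavendra and Weitz [12] and Chawin and Haviv [5] obtain hardness with slack in the rank for bounded or positive semidefinite completions.

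These reductions choose the missing positions freely. In (1) the factorization must itself be nonpositive at all those positions, and this costs rank. Suppose, for instance, that each column has at most $s$ observed entries. The standard way to hide the others [1] adds $2s+1$ to the rank, while such a matrix always has a completion of rank at most $s$. The cost of hiding thus exceeds any gap in the completion problem.

**Main result for approximation.** For every large fixed $r$, it is NP-hard to distinguish $\operatorname{rr}(Y)\le r$ from $\operatorname{rr}(Y)>r^{1+c}$ (Theorem 4). In particular, the ReLU rank has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$. The same holds for approximating the loss $\|Y-\operatorname{ReLU}(X)\|_F$ over rank-$r$ matrices within any multiplicative factor, even by an algorithm that may output rank $r^{1+c}$.

The reduction replaces scalar entries by large blocks, which makes the cost of hiding affordable. This creates a new difficulty. A low-rank decomposition may now assign *matrices* to Boolean variables. These matrices have no norm bound, and they satisfy the constraints only up to errors whose rank is a constant fraction of their dimension. We show that a change of basis nevertheless makes them nearly orthogonal (Lemma 4). Fourier analysis and a sampling argument then extract a Boolean assignment.

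Approximate homomorphisms in the rank metric have been studied by Kazhdan and Ziegler [13], and in connection with matroid representation by Kühne and Yashfe [14]. We need an error tolerance that depends neither on the dimension nor on the size of the group.

**Main result for exact decomposition.** Deciding whether $\operatorname{rr}(Y)\le r$ is $\exists\mathbb R$-complete for every fixed $r\ge20$ (Theorem 5). This is the easier result. Related exact hardness is implicit in Dobbins's low-rank formulation of polytope realizability [6] and Richter-Gebert's universality theorem [19]. We give a short direct proof.

**Organization.** Section 2 gives notation, the cited tools and the model. Section 3 proves the inapproximability theorem, and Section 4 treats exact decomposition. The appendices contain the matrix estimates and the proofs of Lemmas 4 and 5.

## 2 Notation and Technical Tools

### 2.1 Notation

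We write $J$ for an all-ones matrix, $\otimes$ for the Kronecker product, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. All constants in $O(\cdot)$ are absolute. For real $m\times m$ matrices, we write

$$M\approx_\eta M'\quad\text{if}\quad M-M'=E+L\ \text{ for some }E,L\text{ with }\ \|E\|\le\eta,\ \ \operatorname{rank}L\le\eta m .$$

We also set $\kappa(M)=2M(I+M^TM)^{-1}$. This map keeps the singular vectors of $M$ and sends each singular value $\sigma$ to $2\sigma/(1+\sigma^2)\le1$.

### 2.2 Tools from complexity and learning theory

**Theorem 1 (PCP theorem [2]).** There is $\varepsilon_0>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from formulas in which every assignment falsifies at least an $\varepsilon_0$ fraction of the clauses.

We call formulas of the second kind *far from satisfiable*.

**Theorem 2 (Sampling for polynomially defined sets [10, 25]).** Consider a family of subsets of a finite set, indexed by points of a subset of $\mathbb R^\ell$. Suppose that membership of each element is a Boolean combination of three polynomial inequalities of degree at most $D$ in the index. Then the family has VC dimension $O(\ell\log 2D)$. Hence, for every $\varepsilon>0$, there is a multiset of at most $C_\varepsilon\,\ell\log 2D$ elements on which the density of every member of the family is within $\varepsilon$ of its true density. The constant $C_\varepsilon$ depends only on $\varepsilon$.

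The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities.

**Theorem 3 (Schaefer [22]).** Deciding whether a system of integer polynomials of degree at most two has a common zero in the closed unit ball is $\exists\mathbb R$-complete.

### 2.3 The model

**Partial matrices and masks.** A *partial matrix* $P$ has entries in $\{0,1,*\}$. The zeros and ones are its *specified* entries, and a *completion* is a real matrix that agrees with them. Let $\operatorname{mr}(P)$ be the least rank of a completion.

A *mask* for $P$ is a nonnegative matrix that vanishes exactly at the specified positions. Let $z(P)$ be the least rank of a mask. Finally, obtain $Y(P)$ from $P$ by replacing $*,0,1$ with $0,1,2$, respectively.

**Lemma 1.** $\operatorname{mr}(P)-1\le\operatorname{rr}(Y(P))\le\operatorname{mr}(P)+z(P)+1$.

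*Proof.* If $\operatorname{ReLU}(X)=Y(P)$, then $X-J$ completes $P$. If $\widehat P$ is a completion and $Z$ is a mask, then $\operatorname{ReLU}(\widehat P+J-\lambda Z)=Y(P)$ for large $\lambda$. ∎

**Systems of equations.** A *system* $\Sigma$ is a finite list of equations of the forms $xy=z$ and $x+y=z$. One variable, $e$, is distinguished, and a *solution* is a real solution with $e=1$.

A *$\delta$-solution of dimension $m$* assigns real $m\times m$ matrices to the variables, with $e=I$, so that the two sides of each equation differ by rank at most $\delta m$. We always include the equations $ex=x$ and $xe=x$ for every variable $x$. This affects neither notion.

## 3 Approximating the ReLU rank

**Theorem 4.** There are constants $c>0$ and $r_0$ such that, for every fixed integer $r\ge r_0$, it is NP-hard to distinguish

$$\operatorname{rr}(Y)\le r\qquad\text{from}\qquad \operatorname{rr}(Y)>r^{1+c}$$

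for matrices $Y$ with entries in $\{0,1,2\}$. Moreover, unless NP has deterministic quasipolynomial-time algorithms, no polynomial-time algorithm approximates the ReLU rank within a factor $(\log n)^{c/6}$, where $n$ is the number of entries.

The proof rests on two lemmas. The first converts equations into a partial matrix that is cheap to mask. It is a form of von Staudt's classical construction; compare [14, 23].

**Lemma 2.** From a system $\Sigma$ one can construct in polynomial time a partial matrix $Q$ with the following properties.

(a) A solution of $\Sigma$ with values in $[-L,L]$, where $L\ge1$, gives a rank-three completion of $Q$ with entries in $[-3L^2,3L^2]$.

(b) Let $X$ have one $m\times m$ block for each entry of $Q$. Suppose the blocks at the zeros of $Q$ vanish and those at the ones are invertible. If $\operatorname{rank}X\le(3+\delta/12)m$, where $\delta\ge0$, then $\Sigma$ has a $\delta$-solution of dimension $m$.

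(c) Every set of specified positions of $Q$ is the exact zero set of a nonnegative integer matrix of rank at most $16$, computable in polynomial time.

The second lemma gives systems that remain hard even when approximate matrix solutions are allowed. It is essential that $\delta_0$ does not depend on $M$.

**Lemma 3.** There is an absolute constant $\delta_0\in(0,1)$ with the following property. Given a 3-CNF formula $\varphi$ of size $N$ and an integer $M\ge1$, one can construct in time $N^{O(M^3)}$ a system $\Sigma$ such that:

- if $\varphi$ is satisfiable, then $\Sigma$ has a solution;
- if $\varphi$ is far from satisfiable, then $\Sigma$ has no $\delta_0$-solution of any dimension $m\le M$.

We amplify the resulting gap by repeated substitution. This step follows the arguments for graph products and the fractional Haemers bound [4].

*Proof of Theorem 4.* Let $t$ be the largest integer with $2\cdot18^t\le r$, and put $M=24^t$. Given $\varphi$, construct $\Sigma$ by Lemma 3 and then $Q$ by Lemma 2.

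For a partial matrix $P$, form $Q[P]$ by replacing every $1$ of $Q$ with a copy of $P$, every $0$ with a block of zeros, and every $*$ with a block of stars. Define

$$P_0=I_{6^t},\qquad P_{s+1}=Q[P_s],\qquad Y=Y(P_t).$$

Since $M\le r^{1.1}$, the construction takes time $N^{O(tM^3)}\le N^{O(r^4)}$.

**The mask.** By Lemma 2(c), choose nonnegative matrices $Z'$ and $Z''$ of rank at most $16$ that vanish exactly at the specified entries of $Q$ and at its zeros, respectively. If $Z$ is a mask for $P$, then

$$Z'\otimes J+Z''\otimes Z$$

is a mask for $Q[P]$. Thus $z(P_{s+1})\le16+16z(P_s)$. As $z(P_0)=0$, we obtain $z(P_t)+1\le17^t$.

**Satisfiable formulas.** The Kronecker product of completions of $Q$ and $P$ completes $Q[P]$. Lemma 2(a) therefore gives $\operatorname{mr}(P_t)\le3^t6^t$. By Lemma 1,

$$\operatorname{rr}(Y)\le18^t+17^t\le r.$$

**Formulas far from satisfiable.** We claim that, for every positive integer $m\le M$,

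$$\operatorname{mr}(P)\ge m\quad\Longrightarrow\quad\operatorname{mr}(Q[P])>(3+\delta_0/12)m. \tag{2}$$

Let $X$ complete $Q[P]$. Each block $X_{ij}$ at a one of $Q$ completes $P$, so it has rank at least $m$. Consequently $\det(UX_{ij}V)$ is a nonzero polynomial in the entries of $U$ and $V$, where $U$ has $m$ rows and $V$ has $m$ columns.

Choose $U,V$ at which none of these finitely many polynomials vanishes. Then $(I\otimes U)X(I\otimes V)$ has the block pattern of Lemma 2(b), and its rank is at most that of $X$. Lemmas 2(b) and 3 now give (2).

Put $m_0=6^t$ and $m_{s+1}=\lceil(3+\delta_0/12)m_s\rceil\le4m_s$. Then $m_s\le M$ for $s\le t$, so (2) yields $\operatorname{mr}(P_t)\ge m_t$. Define $c$ by $18^{2c}=1+\delta_0/36$. Since $18^t>r/36$, Lemma 1 gives

$$\operatorname{rr}(Y)\ge18^{t(1+2c)}-1\ge(r/36)^{1+2c}-1>r^{1+c}$$

for all large $r$. The first assertion follows from Theorem 1.

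For the second, take $r=\lceil\log N\rceil$. The reduction runs in quasipolynomial time and $\log n=O(\log^5N)$. Hence $(\log n)^{c/6}<r^c$ for large $N$. ∎

### 3.1 From equations to partial matrices

*Proof of Lemma 2.* The upper left corner of $Q$ is $I_3$. We describe each further row by its entries in the first three columns, and each further column by its entries in the first three rows. A bracketed entry is a star in $Q$. The expression in the brackets is its value in the intended completion.

For each variable $x$, add four rows

$$a_x=(1,[x],0),\quad b_x=(0,1,[x]),\quad c_x=(1,0,[-x]),\quad d_x=(1,[1],[x]).$$

As an exception, $a_e=(1,1,0)$ and $b_e=(0,1,1)$ have all three entries specified. Then add the following columns.

| One column for each | First three entries | Zeros in rows |
|---|---|---|
| equation $xy=z$ | $([z],[-y],1)$ | $a_x,\ b_y,\ c_z$ |
| equation $x+y=z$ | $([x],[-z],1)$ | $c_x,\ b_z,\ d_y$ |
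| variable $x$ | $([-1],1,0)$ | $a_e,\ d_x$ |
| variable $x$ | $(0,[-x],1)$ | $b_x,\ d_x$ |

All remaining entries are stars.

(a) Insert the intended values, and let every entry outside the first three rows and columns be the inner product of its row triple and column triple. The resulting matrix has rank three. Each inner product listed in the table is zero.

(b) Regard the ones of $Q$ as edges between rows and columns. Every added row or column is a leaf, except for $a_e$ and $b_e$, which join the first three columns in a path. This graph is a tree. We can therefore multiply block rows and block columns by invertible matrices so that every block at a one becomes $I$.

Let $\Delta=\delta m/12$. The Schur complement of the corner $I_{3m}$ has rank at most $\Delta$. Hence, at each zero in the table, the product of the row triple and the column triple has rank at most $\Delta$.

Write $F\sim_j G$ when $\operatorname{rank}(F-G)\le j\Delta$. Denote the four row triples of $x$ by

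$$(I,A_x,0),\quad(0,I,B_x),\quad(I,0,-C_x),\quad(I,D_x,D'_x),$$

where $A_e=B_e=I$.

The column $(p,q,I)$ of an equation $xy=z$ gives $p\sim_1-A_xq$, $q\sim_1-B_y$ and $p\sim_1C_z$. Thus $A_xB_y\sim_3C_z$. Applying this to $xe=x$ and $ex=x$ gives $A_x\sim_3C_x\sim_3B_x$ for every $x$. It follows that $B_xB_y\sim_{12}B_z$.

The two columns of a variable $x$ give $D_x\sim_2I$ and then $D'_x\sim_4B_x$. The column $(p,q,I)$ of an equation $x+y=z$ gives

$$p\sim_4B_x,\qquad D_yq\sim_3-B_z,\qquad p+D_yq+D'_y\sim_10.$$

Hence $B_x+B_y\sim_{12}B_z$. So $x\mapsto B_x$ is a $\delta$-solution.

(c) We use the polynomial construction of [1]. Number the rows by integers. In an added column, the given positions form a set $S$ of at most six rows. Fill that column with the values of

$$i\mapsto\prod_{i'\in S}(i-i')^2.$$

These columns lie in a space of dimension $13$. Fill the first three columns with zeros at the given positions and ones elsewhere. ∎

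### 3.2 From formulas to equations

We use two facts about approximate representations of $G=\mathbb F_2^k$. Both are proved in Appendix B. The first turns a bound on ranks into a bound on norms.

**Lemma 4.** Let $\delta>0$ be below a sufficiently small absolute constant. Suppose that $f:G\to\mathbb R^{m\times m}$ satisfies

$$f(g)^2=I,\qquad\operatorname{rank}\big(f(g)f(h)-f(g+h)\big)\le\delta m$$

for all $g,h\in G$. Then there are an invertible matrix $S$ and orthogonal matrices $U(g)$ such that

$$Sf(g)S^{-1}\approx_{O(\delta^{1/3})}U(g)\qquad\text{for all }g\in G.$$

The second is a standard Fourier argument for matrix-valued linearity tests; see [11, 17].

**Lemma 5.** Suppose that orthogonal matrices $U(g)$ satisfy $\|U(g)U(h)-U(g+h)\|_F^2\le\gamma m$ for all $g,h\in G$. Then there is a random pair $(\chi,v)$, where $\chi:G\to\{\pm1\}$ is a character and $v$ is a unit vector, such that

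$$\mathbb E\,vv^T=I/m,\qquad\mathbb E\|U(g)v-\chi(g)v\|^2\le\gamma\quad\text{for all }g\in G.$$

*Proof of Lemma 3.* Encode truth values by $\pm1$, and assume that $\varphi$ has $N$ variables. Let $K=K_0M^3$, where $K_0$ is a large absolute constant.

**The system.** Introduce a variable $f_g$ for each $g\in\mathbb F_2^N$ of weight at most $K$, with $f_0=e$. Include the equation

$$f_gf_h=f_{g+h}\quad\text{whenever}\quad|\operatorname{supp}g\cup\operatorname{supp}h|\le K. \tag{3}$$

Let $g_i$ be the $i$-th standard basis vector, and write $x_i=f_{g_i}$. Consider a clause that is falsified exactly when the variables $i_1,i_2,i_3$ take the values $s_1,s_2,s_3$. For this clause impose

$$(x_{i_1}+s_1e)(x_{i_2}+s_2e)(x_{i_3}+s_3e)=0. \tag{4}$$

With auxiliary variables, this takes three additions, two multiplications and an equation $u+u=u$.

The construction takes time $N^{O(M^3)}$. A satisfying assignment $\sigma$ gives a solution through $f_g=\prod_{i\in\operatorname{supp}g}\sigma_i$.

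Now suppose that $\Sigma$ has a $\delta_0$-solution of dimension $m\le M$. We will find an assignment that falsifies less than an $\varepsilon_0$ fraction of the clauses.

The subspace $\ker(f_g^2-I)$ is invariant under $f_g$ and has codimension at most $\delta_0m$. Let $f(g)$ agree with $f_g$ on this subspace and with the identity on a complement. Then $f(g)^2=I$. The matrices $f(g)$ satisfy (3) and (4) up to rank $O(\delta_0m)$. Fix these matrices, and put $X_i=f(g_i)$.

**A small family of assignments.** For a positive definite matrix $A$ and a vector $w\in\mathbb R^m$, define an assignment to all $N$ variables by

$$\alpha_i(A,w)=+1\quad\Longleftrightarrow\quad w^TX_i(A+X_i^TAX_i)^{-1}w>0. \tag{5}$$

Multiplying by the positive number $\det(A+X_i^TAX_i)$ turns (5) into a polynomial inequality of degree at most $m+1$ in at most $m^2+m$ parameters.

Apply Theorem 2 to the sets of clauses falsified by these assignments. It gives a multiset $\mathcal T$ of $O(m^3)$ clauses with the following property: for every $(A,w)$, the fractions of clauses that $\alpha(A,w)$ falsifies in $\mathcal T$ and in $\varphi$ differ by at most $\varepsilon_0/3$. It therefore suffices to find $(A,w)$ that does well on $\mathcal T$.

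**Decoding on the sample.** For large $K_0$, the clauses in $\mathcal T$ involve at most $K$ variables. Let $G$ be the subgroup of $\mathbb F_2^N$ supported on these variables, and put $\eta=\delta_0^{1/3}$. By (3), Lemma 4 applies to $f$ on $G$. Let $S$ and $U(g)$ be the matrices it provides, and write

$$U_i=U(g_i),\qquad X'_i=SX_iS^{-1}.$$

Fix a clause in $\mathcal T$, and let

$$D=(U_{i_1}+s_1I)(U_{i_2}+s_2I)(U_{i_3}+s_3I).$$

By Lemma 6 in Appendix A, each of the matrices

$$U(g)U(h)-U(g+h),\qquad\kappa(X'_{i_j})-U_{i_j},\qquad D$$

is $\approx_{O(\eta)}0$. Each has operator norm at most $8$, so its squared Frobenius norm is $O(\eta m)$.

Draw $(\chi,v)$ from Lemma 5, and put $\sigma_i=\chi(g_i)$. This distribution does not depend on the clause. For every fixed matrix $F$ we have $\mathbb E\|Fv\|^2=\|F\|_F^2/m$. By Markov's inequality, with probability $1-O(\eta)$ all seven vectors

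$$Dv,\qquad U_{i_j}v-\sigma_{i_j}v,\qquad\big(\kappa(X'_{i_j})-U_{i_j}\big)v\qquad(j=1,2,3)$$

have norm at most $1/4$.

On this event, replacing the three factors of $D$ one at a time gives

$$\Big\|Dv-\prod_j(\sigma_{i_j}+s_j)\,v\Big\|\le3.$$

Thus $\big|\prod_j(\sigma_{i_j}+s_j)\big|<8$, which means that $\sigma$ satisfies the clause.

On the same event, $v^T\kappa(X'_{i_j})v$ is within $1/2$ of $\sigma_{i_j}$. For $A=S^TS$ and $w=S^Tv$, direct substitution gives

$$v^T\kappa(X'_i)v=2w^TX_i(A+X_i^TAX_i)^{-1}w.$$

So $\alpha(A,w)$ agrees with $\sigma$ on the variables of the clause, and it also satisfies the clause.

**Conclusion.** Averaging over $\mathcal T$, we find an outcome $v$ for which $\alpha(A,w)$ falsifies only an $O(\eta)$ fraction of $\mathcal T$. It then falsifies at most an $O(\delta_0^{1/3})+\varepsilon_0/3$ fraction of $\varphi$. This is less than $\varepsilon_0$ when $\delta_0$ is a sufficiently small absolute constant. ∎

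**Remark.** The constant $c$ obtained here is small and $r_0$ is large. Theorem 4 concerns exact fits, and hence multiplicative guarantees on the loss. It does not exclude additive-error guarantees, and it leaves open whether the ReLU rank is hard to approximate within $n^{\Omega(1)}$.

## 4 Exact decomposition at a fixed rank

Lemma 1 determines the ReLU rank only up to the cost of the mask. To obtain an exact reduction, we attach a positive border that forces every decomposition to pay this cost in full.

**Theorem 5.** For every fixed $r\ge20$, deciding whether a nonnegative rational matrix $Y$ has $\operatorname{rr}(Y)\le r$ is $\exists\mathbb R$-complete.

*Proof.* Condition (1) consists of quadratic equations and inequalities, so the problem lies in $\exists\mathbb R$.

Take an instance of the problem in Theorem 3, and express the ball constraint as $x_0^2+\sum_ix_i^2=1$. Move negative terms to the other side of each equation, build the coefficients from $e$ by doubling and adding, and name all intermediate values. This gives an equivalent system $\Sigma$. Its solutions are bounded by a computable integer $L$ of polynomial bit length.

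Let $Q$ be given by Lemma 2, and let $Z$ be its integer mask of rank at most $16$. Put

$$T=J-(3L^2+1)Z.$$

Then $T$ equals $1$ at the specified positions and is at most $-3L^2$ at the stars.

Let $p=r-3\ge17$. Factor $T=A_0B_0$ over the rationals with inner dimension $p$, padding with zeros if necessary, so that the first column of $A_0$ and the first row of $B_0$ are all ones. Let $E$ be the $p\times p$ identity with its first row replaced by $(1,\lambda,\dots,\lambda)$. Here $\lambda$ is an integer that exceeds the absolute value of every entry of $A_0$ and $B_0$. The matrices

$$A=A_0E,\qquad B=E^TB_0,\qquad C=E^TE$$

are entrywise positive, and $AC^{-1}B=T$. Define

$$Y=\begin{pmatrix}Y(Q)&A\\B&C\end{pmatrix}.$$

Every ReLU decomposition $X$ of $Y$ has the same three border blocks. If $X_0$ is its upper left block, then

$$\operatorname{rank}X=p+\operatorname{rank}(X_0-T),$$

and $X_0-T$ completes $Q$. If $\operatorname{rank}X\le r$, then Lemma 2(b), with $m=1$ and $\delta=0$, gives a solution of $\Sigma$.

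Conversely, a solution gives a completion $\widehat Q$ as in Lemma 2(a). The matrix $X_0=\widehat Q+T$ satisfies $\operatorname{ReLU}(X_0)=Y(Q)$, so it yields a decomposition of rank $p+3=r$. ∎

## A Perturbations of Small Norm and Small Rank

The relation $\approx_\eta$ is transitive, with the errors adding. We also use the following properties.

**Lemma 6.** Let $0<\eta\le1/2$, and let all matrices be $m\times m$.

(a) If $M\approx_\eta F$ and $M'\approx_\eta F'$, with $\|F\|,\|F'\|=O(1)$, then $MM'\approx_{O(\eta)}FF'$.

(b) If $\|M-F\|_F^2\le\eta^3m$, then $M\approx_\eta F$.

(c) If $M\approx_\eta0$ and $\|M\|=O(1)$, then $\|M\|_F^2=O(\eta m)$.

(d) If $M\approx_\eta U$ with $U$ orthogonal, then $\kappa(M)\approx_{O(\eta)}U$. If $M$ is also invertible, then $M^{-1}\approx_{O(\eta)}U^T$.

*Proof.* For (a), write $M=F+E+L$ and $M'=F'+E'+L'$. Then

$$MM'=(F+E)(F'+E')+LM'+(F+E)L'.$$

For (b), at most $\eta m$ singular values of $M-F$ exceed $\eta$, so we can split its singular value decomposition at $\eta$. For (c), at most $\eta m$ singular values of $M$ exceed $\eta$.

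For (d), $M$ changes lengths by a factor in $[1-\eta,1+\eta]$ on a subspace of codimension at most $\eta m$. By the min–max principle, all but $2\eta m$ of its singular values lie in that interval. The singular value decomposition then gives $\kappa(M)\approx_{O(\eta)}M$ and $M^{-1}\approx_{O(\eta)}M^T$. ∎

## B Proofs of Section 3.2

For an exact representation, one obtains an invariant inner product by averaging over the group. Here a single rank-one error of large norm can dominate that average. We instead choose a median of the orbit by nearly minimizing a log-determinant potential. Potentials of this kind underlie Forster's normalization [7] and the S-divergence [24].

*Proof of Lemma 4.*

**Choice of basis.** For positive definite $A$, let

$$\Phi(A)=\mathbb E_g\log\det\big(A+f(g)^TAf(g)\big)-\log\det A,$$

where $g$ is uniform in $G$. This function is nonnegative. Choose $A=S^TS$ with $\Phi(A)\le\inf\Phi+\delta m$, and replace each $f(g)$ by $Sf(g)S^{-1}$. For the new matrices, $\Phi(I)\le\inf\Phi+\delta m$.

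Put

$$B_g=f(g)^Tf(g),\qquad\Gamma=2\,\mathbb E_g(I+B_g)^{-1}-I.$$

Then $\Gamma$ is symmetric and $\|\Gamma\|\le1$. Since $f(g)^{-1}=f(g)$, we have

$$f(g)(I+B_g)^{-1}f(g)^T=(I+B_g)^{-1}.$$

Use this identity, the concavity of $\log\det$, and the bound $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. For symmetric $E$ with $\|E\|\le1/2$, they give

$$\Phi(I+E)-\Phi(I)\le\operatorname{tr}(\Gamma E)+\|E\|_F^2.$$

Taking $E=-\Gamma/2$ shows that

$$\|\Gamma\|_F^2\le4\delta m. \tag{6}$$

For positive definite $A,B,C$, define the parallel sum $A:C=A(A+C)^{-1}C$ and the quantity

$$\Theta(A;B,C)=\operatorname{tr}\big[(A+B)^{-1}(A:C)\big].$$

It is unchanged when the same invertible congruence is applied to all three arguments. We bound $\mathbb E\,\Theta(B_a;B_b,B_c)$ from both sides, where $a,b,c$ are independent and uniform in $G$.

**Lower bound.** We have

$$\Theta(I;B,C)=\operatorname{tr}\big[(I+B)^{-1}\big(I-(I+C)^{-1}\big)\big].$$

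For independent uniform $g,h$, inequality (6) therefore gives

$$\mathbb E\,\Theta(I;B_g,B_h)=\tfrac14\big(m-\|\Gamma\|_F^2\big)\ge\tfrac m4-\delta m.$$

Suppose that $B$ is replaced by a positive definite matrix that differs from it by rank $\rho$. Then $(I+B)^{-1}$ changes by a matrix of rank at most $\rho$ and norm at most one. So $\Theta(I;B,C)$ changes by at most $\rho$. The same holds for $C$.

Now apply the congruence $B\mapsto f(a)^TBf(a)$ to $(B_a,B_b,B_c)$. It sends $B_a$ to $I$. By hypothesis, it sends $B_b$ and $B_c$ to matrices that differ from $B_{a+b}$ and $B_{a+c}$ by rank at most $2\delta m$ each. Since $a+b$ and $a+c$ are independent and uniform,

$$\mathbb E\,\Theta(B_a;B_b,B_c)\ge\tfrac m4-5\delta m. \tag{7}$$

**Upper bound.** The parallel sum satisfies [15]

$$x^T(A:C)x=\min_{y+y'=x}\big(y^TAy+y'^TCy'\big).$$

It follows that $(A:C)+(B:C)\preceq(A+B):(2C)$. Hence

$$\Theta(A;B,C)+\Theta(B;A,C)\le\operatorname{tr}\big[(A+B+2C)^{-1}2C\big]. \tag{8}$$

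Put $T=B_a+B_b+B_c$ and $R_c=T^{-1/2}B_cT^{-1/2}$. Define $R_a$ and $R_b$ in the same way. These three positive definite matrices sum to $I$ and are identically distributed, so $\mathbb E\operatorname{tr}R_c=m/3$.

For $(A,B,C)=(B_a,B_b,B_c)$, the right side of (8) equals $\operatorname{tr}[2R_c(I+R_c)^{-1}]$. For $0\le x\le1$,

$$\frac{2x}{1+x}=\frac12+\frac98\Big(x-\frac13\Big)-\frac{9(x-1/3)^2}{8(1+x)}\le\frac12+\frac98\Big(x-\frac13\Big)-\frac12\Big(x-\frac13\Big)^2.$$

Applying this to the eigenvalues of $R_c$ and taking expectations gives

$$2\,\mathbb E\,\Theta(B_a;B_b,B_c)\le\tfrac m2-\tfrac12\,\mathbb E\|R_c-I/3\|_F^2. \tag{9}$$

**Conclusion.** By (7) and (9), $\mathbb E\|3R_c-I\|_F^2\le180\,\delta m$. The same bound holds for $R_a$ and $R_b$. With probability at least $2/3$, therefore,

$$\|3R_a-I\|_F^2\le1080\,\delta m\qquad\text{and}\qquad\|3R_b-I\|_F^2\le1080\,\delta m.$$

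On this event, let $W_a=\sqrt3\,f(a)T^{-1/2}$ and $W_b=\sqrt3\,f(b)T^{-1/2}$. Their Gram matrices are $3R_a$ and $3R_b$. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$, they are within squared Frobenius distance $1080\,\delta m$ of their orthogonal polar factors $O_a$ and $O_b$.

Put $\eta=\delta^{1/3}$. Parts (a), (b) and (d) of Lemma 6 give

$$f(a+b)\approx_\delta f(a)f(b)=W_aW_b^{-1}\approx_{O(\eta)}O_aO_b^T.$$

As $a+b$ is uniform, at least two thirds of the elements $g\in G$ have $f(g)\approx_{O(\eta)}U$ for some orthogonal $U$. This set meets each of its translates, so every element of $G$ is a sum of two of its members. The hypothesis and Lemma 6(a) now give the conclusion for every $g$. ∎

*Proof of Lemma 5.* Define $\widehat U_\chi=\mathbb E_h\,\chi(h)U(h)$. By Parseval's identity,

$$\sum_\chi\widehat U_\chi\widehat U_\chi^T=I.$$

Choose a character $\chi$ and a column $y$ of $\widehat U_\chi$ with probability $\|y\|^2/m$, and set $v=y/\|y\|$. These probabilities sum to one, and $\mathbb E\,vv^T=I/m$.

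For fixed $g$, the matrix $U(g)\widehat U_\chi-\chi(g)\widehat U_\chi$ is the Fourier coefficient at $\chi$ of the function $h\mapsto U(g)U(h)-U(g+h)$. A second application of Parseval's identity gives

$$\mathbb E\|U(g)v-\chi(g)v\|^2\le\frac1m\,\mathbb E_h\|U(g)U(h)-U(g+h)\|_F^2\le\gamma.$$

∎
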